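# When First-Policy Improvement Destabilizes Parallel Servers

Claude

*Autonomous unpublished manuscript*

### Bounded Waiting Costs and an Iterated-Logarithm Threshold

**Abstract.** First-policy improvement (FPI) uses M/G/1 value functions to turn a random split of a Poisson stream of jobs into a state-dependent dispatching policy. We ask for which costs the improved policy is still stable. The servers are FCFS and differ only in speed, the job sizes have finite variance, and ties go to the smaller backlog. All servers share a nonconstant, nondecreasing, right-continuous waiting cost $c$. Unbounded costs preserve stability whenever FPI is defined, whereas every bounded cost destroys it in some systems. For a bounded cost and unequal speeds, a split with stable improvement exists at every load $\rho<1$ if and only if $G(t)=\int_0^t[c(\infty)-c(u)]\,du$ is unbounded. Otherwise every split gives a transient policy near capacity, and $1/2$ is the largest load at which a suitable split exists for all speeds. For the load-balancing split, suppose that $\Gamma=\lim G(t)/G(\log t)$ exists. Near capacity, FPI is then stable if the ratio of the extreme speeds is below $\Gamma$, and transient if it is above. Every $\Gamma\in[1,\infty]$ occurs, and for some costs stable and transient loads alternate infinitely often.

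## I Introduction

In the dispatching problem, each arriving job must be assigned at once to one of several parallel queues, where it pays a penalty that depends on its waiting time. Optimal policies are rarely computable. A common substitute is *first-policy improvement* (FPI) [10]. One starts from a random split, under which the servers are independent M/G/1 queues, and performs a single step of policy iteration.

Bilenne [3] showed how to carry out this step exactly for general cost functions. Three of the costs worked out there are bounded: a deadline penalty, a saturating exponential, and the quotient $u^2/(d^2+u^2)$ of the final case study. For such costs, the price of admitting a job to a queue stays bounded however long the queue is. This raises a question that the computation of the policy leaves open. *The random split is stable; for which costs is its improvement stable too?*

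*Related work and our contribution.* The M/G/1 value function is known for general costs [3,4,8]. Meyn [12] proved that, under regularity and irreducibility conditions, policy iteration preserves stability when the cost grows without bound. Our Theorem 1(i) is an instance of that principle, included for completeness. It is well understood that bounded costs need not discourage instability [1]. Deadline-aware dispatching policies were derived and evaluated numerically in [5,6,7]. We associate with that work, and do not claim, the idea that a deadline penalty can make it profitable to overload one queue.

Other routing rules are known to be unstable below capacity [13,14], and Luo and Zubeldia [11] exhibit load-balancing policies whose stability is not monotone in the load. For threshold routing, the critical role of thresholds of order $\log\frac1{1-\rho}$ goes back to Kelly and Laws [9] and Teh and Ward [15]. That idea underlies Section IV, where the threshold is generated by the value functions instead of being chosen by the designer.

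To our knowledge, no stability classification of FPI with bounded costs was available. We determine for which costs a suitable initial split exists at every load, and we construct it. We also locate the heavy-traffic stability threshold of the usual load-balancing split. The number of servers and the finite-variance size distribution are arbitrary.

*Outline.* Section II introduces the model and writes the admission costs in terms of a renewal function. Section III treats the choice of the split. Section IV is devoted to the load-balancing split and ends with a two-server case study. The proofs are in the appendices.

## II Preliminaries

### II.1 First-policy improvement

**Server Model.** *There are $k\ge2$ FCFS servers with speeds $s_1\ge\dots\ge s_k>0$. We write $S=\sum_i s_i$ and $r=s_1/s_k$. Jobs arrive as a Poisson process with rate $\lambda=\rho S$, where $0<\rho<1$. Their sizes are i.i.d. copies of a variable $X>0$ with $\mathbb E X=1$ and $m=\mathbb E X^2/2<\infty$. A job of size $x$ takes time $x/s_i$ at server $i$.*

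The backlog $U_i(t)$ is measured in time. A job that joins a backlog $u$ pays $c(u)$.

**Assumption 1 (Cost).** *The function $c$ is nondecreasing, right-continuous and not identically zero, with $c(0)=0$.*

This assumption holds throughout. A *split* is a vector $(\rho_1,\dots,\rho_k)\in[0,1)^k$ with $\sum_i s_i\rho_i=\lambda$. It sends each job to server $i$ with probability $s_i\rho_i/\lambda$. The split is *balanced* if $\rho_i=\rho$ for all $i$. Let $W_i$ be the stationary waiting time at server $i$ under the split. We only consider splits with $\mathbb E\,c(u+W_i)<\infty$ for all $u$ and $i$, which is no restriction when $c$ is bounded.

By [3, Proposition 2], the value function of server $i$ has right derivative $s_if_i$, where

$$f_i(u)=\frac{\rho_i}{1-\rho_i}\,\mathbb E\big[c(u+W_i)-c(W_i)\big].\tag{P}$$

We call $f_i(u)$ the *price* of a unit of work at backlog $u$. The admission cost of a job is its own penalty plus the increase of the value function:

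$$A_i(u,x)=c(u)+\int_0^x f_i(u+y/s_i)\,dy.\tag{AC}$$

At state $u=(u_1,\dots,u_k)$, the FPI policy sends a job of size $x$ to

$$\pi(u,x)\in\arg\min_i A_i(u_i,x).\tag{FPI}$$

Ties go to the smallest backlog, and then to the smallest index. These formulas are our definition of the policy.

**Notation 1.** Let $Z=\sum_i s_iU_i$ be the total work, and let $I_i(t)$ be the idle time of server $i$ in $[0,t]$. A policy is *stable* if the empty state is reached in finite mean time from every state, and the time between successive entrances into it has finite mean. We call a policy *transient* if $\liminf_t Z(t)/t>0$ almost surely from every state.

Conservation of work and the law of large numbers give, almost surely,

$$\frac{Z(t)}t=\sum_i s_i\frac{I_i(t)}t-(1-\rho)S+o(1).\tag{WC}$$

Thus a policy is transient if it wastes more than the spare capacity $(1-\rho)S$.

### II.2 Prices under a bounded cost

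Rescaling $c$ does not change the policy, so we normalize every bounded cost by $c(\infty)=1$. It is then the distribution function of a random variable $D>0$, which can be read as a deadline unknown to the dispatcher.

**Notation 2.** Set $g=1-c$ and $G(t)=\int_0^t g(u)\,du=\mathbb E\min(D,t)$. Let $\Sigma_n$ be the sum of $n$ i.i.d. variables with density $\mathbb P(X>y)$, independent of $D$, with $\Sigma_0=0$. For $0\le\theta\le1$ and $s>0$, define

$$F(u;\theta,s)=\sum_{n\ge0}\theta^{n+1}\,\mathbb P\big(s(D-u)\le\Sigma_n<sD\big),\qquad K(\theta,s)=\sum_{n\ge0}\theta^{n+1}\,\mathbb P(\Sigma_n<sD).$$

**Proposition 1 (Prices).** *Let $c$ be bounded. Then $f_i(u)=F(u;\rho_i,s_i)$, and this price increases to the ceiling $\kappa_i=K(\rho_i,s_i)$ as $u\to\infty$. Moreover:*

*(i) $K(\cdot,s)$ is continuous and strictly increasing on $[0,1)$, tends to $K(1,s)$ at $1$, and satisfies $\theta\le K(\theta,s)\le\theta/(1-\theta)$.*

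*(ii) $K(1,s)<\infty$ if and only if $\mathbb ED<\infty$.*

*(iii) If $0<\theta<1$, or if $\theta=1$ and $\mathbb ED<\infty$, then $K(\theta,\cdot)$ is strictly increasing, with limits $\theta$ at $0$ and $\theta/(1-\theta)$ at $\infty$.*

At equal loads, a faster server therefore has a higher ceiling. Once it is sufficiently backlogged, the policy prefers a slower server for all but very small jobs, however long the slower queue may be.

## III Stability and the choice of the split

### III.1 Loss of stability

A server that turns work away at high backlogs is bound to run empty from time to time.

**Proposition 2 (Forced idleness).** *Let $c$ be bounded, and suppose that*

$$f_i(\tau)>\kappa_j+2\lambda g(\tau)/s_i\tag{III.1}$$

*for some servers $i,j$ and some $\tau\ge0$. Under FPI, almost surely,*

$$\liminf_{t\to\infty}\frac{I_i(t)}t\ge\frac{s_i}{5S}\,e^{-2S\tau}\qquad\text{and}\qquad\frac{U_i(t)}t\to0.$$

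Condition (III.1) holds for large $\tau$ whenever $\kappa_i>\kappa_j$. Linear growth is thus confined to the servers with the lowest ceiling. Under the balanced split, these are the slowest ones.

**Theorem 1 (Bounded and unbounded costs).**

*(i) If $c$ is unbounded, FPI is stable for all speeds, loads and splits.*

*(ii) If $c$ is bounded, then for every size distribution and every $\rho\in(0,1)$ there is a two-server system in which the improvement of the balanced split is transient.*

### III.2 Existence of a split with stable improvement

The natural remedy is to choose a split whose ceilings are equal. The next theorem says that this works whenever it is possible, and that near capacity no split works when it is not.

Put $\kappa^\circ=K(1,s_k)\in(1,\infty]$. For $0<\kappa<\kappa^\circ$, let $\theta_i(\kappa)$ be the solution of $K(\theta,s_i)=\kappa$, and define

$$\rho^\circ=\lim_{\kappa\uparrow\kappa^\circ}\frac1S\sum_i s_i\theta_i(\kappa).$$

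**Theorem 2 (Choice of the split).** *Let $c$ be bounded.*

*(i) At every load $\rho<\rho^\circ$, exactly one split has equal ceilings, and its improvement is stable. One always has $\rho^\circ>1/2$, and $\rho^\circ=1$ if $\mathbb ED=\infty$ or $r=1$.*

*(ii) If $\mathbb ED<\infty$ and $r>1$, there is a $\rho^*<1$ such that, at every load $\rho\ge\rho^*$, the improvement of every split is transient.*

*(iii) If $\mathbb ED<\infty$, then for every size distribution and every $\rho\in(1/2,1)$ there is a two-server system in which the improvement of every split is transient.*

The three bounded costs cited in the introduction all have $\mathbb ED<\infty$.

The transience in (ii) is rewarded by the objective. Define the mean cost $J$ of a policy as the upper limit of the expected penalty paid in $[0,t]$, divided by $\lambda t$.

**Proposition 3 (Mean cost).** *Let $c$ be bounded, with $\mathbb ED<\infty$ and $r>1$. There is a $\delta>0$ such that, for all $\rho$ close enough to $1$, the improvement of every split has $J\le1-2\delta$, while every stable policy $\pi(u,x)$ has $J\ge1-\delta$.*

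In this case, a single improvement step outperforms all stable policies near capacity.

## IV The balanced split near capacity

### IV.1 The stability threshold

It remains to see whether the balanced split is adequate when $\mathbb ED=\infty$. Write $T=1/(1-\rho)$.

The following heuristic explains the answer. The lowest ceiling is roughly $s_kG(T)/m$, and the price at the fastest server is roughly $s_1G(u)/m$. That server therefore starts refusing work at the backlog $\tau$ given by $rG(\tau)=G(T)$. Its idle fraction is exponentially small in $\tau$, and by (WC) it must not exceed the order $1/T$. The decisive comparison is between $\tau$ and $\log T$.

**Theorem 3 (Balanced split).** *Let $c$ be bounded with $\mathbb ED=\infty$, and fix the speeds, the size distribution and $\varepsilon>0$. There are $a\in(0,1)$ and $T_0$ such that, for $T\ge T_0$, the improvement of the balanced split is*

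*(i) stable if $G(aT)\ge(r+\varepsilon)\,G(a^{-1}\log T)$;*

*(ii) transient if $G(a^{-1}T)\le(r-\varepsilon)\,G(a\log T)$.*

**Corollary 1 (Critical speed ratio).** *Let $c$ be bounded, and suppose that*

$$\Gamma=\lim_{T\to\infty}\frac{G(T)}{G(\log T)}\in[1,\infty]$$

*exists. For all loads close enough to $1$, the improvement of the balanced split is stable if $r<\Gamma$, and transient if $r>\Gamma$.*

The critical ratio does not depend on the size distribution, the number of servers or the intermediate speeds. It equals $1$ if $\mathbb ED<\infty$. It is infinite if $g(u)\sim u^{-p}$ with $0<p\le1$, and even if $g(u)\sim1/(u\log u)$. A finite $\Gamma>1$ forces $G(T)=(\Gamma+o(1))^{\log^*T}$, where the iterated logarithm $\log^*T$ counts the logarithms needed to bring $T$ below $1$. Such costs exist.

**Example 1 (Prescribed critical ratio).** Given $1<\Gamma<\infty$, let

$$c(u)=1-\frac\Gamma u\cdot\frac\Gamma{\log u}\cdot\frac\Gamma{\log\log u}\cdots,$$

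where the product continues as long as the denominators exceed $\Gamma$. Equivalently, $g=1$ on $[0,\Gamma]$ and $g(u)=(\Gamma/u)\,g(\log u)$ beyond. By induction $g$ is continuous and nonincreasing, and it tends to $0$. A change of variable gives

$$G(T)=\Gamma\,[G(\log T)+1-\log\Gamma],\qquad T\ge\Gamma.$$

If $G(\infty)$ were finite, it would equal $\Gamma(\log\Gamma-1)/(\Gamma-1)<\Gamma=G(\Gamma)$, which is impossible. Hence $G$ is unbounded, and the critical speed ratio is $\Gamma$.

**Example 2 (Infinitely many alternations).** Let $t_0=1$, let $g=1$ on $[0,1)$, and let $g(u)=1/(t_nu)$ on $[t_n,t_{n+1})$. Since $G$ grows logarithmically on this interval, we can choose $t_{n+1}\ge e^{t_n}$ so large that $G(t_{n+1})\ge nG(\log t_{n+1})$.

Then $G$ is unbounded. It is also slowly varying, because $ug(u)\le1$, so the constant $a$ in Theorem 3 is asymptotically immaterial. The ratio $G(T)/G(\log T)$ tends to $\infty$ along $T=t_n$. It tends to $1$ along $T=e^{t_n}$, because $G(e^{t_n})\le G(t_n)+1$. In every system with $r>1$, and for all large $n$, the improvement of the balanced split is therefore stable at load $1-1/t_n$ and transient at load $1-e^{-t_n}$.

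### IV.2 Case study: two exponential servers

The case study of [3] has speeds $(2,1)$, exponential sizes, $\lambda=3/2$ and $c(u)=u^2/(d^2+u^2)$. Here $g$ is integrable. By Theorem 2(ii), raising $\lambda$ close enough to the capacity $3$ makes FPI transient, whatever the split.

The load need not be extreme. Take the same servers with the deadline cost $c=\mathbf 1_{[1/2,\infty)}$ and the balanced split at $\rho=0.85$. We show in Appendix D that, almost surely,

$$\liminf_{t\to\infty}U_2(t)/t>0.03.\tag{IV.1}$$

## V Discussion

Whether FPI can be kept stable near capacity is decided by the tail of the cost function, which approximation schemes treat most coarsely. For instance, let $c$ have $\mathbb ED<\infty$. The cost $(1-\varepsilon)c(u)+\varepsilon u/(1+u)$ is uniformly within $\varepsilon$ of $c$, yet its critical speed ratio is infinite instead of $1$.

A designer who requires stability has two remedies. Adding $\varepsilon u$ to a bounded cost works for every split, by Theorem 1(i). Keeping the cost and equalizing the ceilings works at all loads below $\rho^\circ$.

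We have not determined the exact set of stable loads when $\mathbb ED<\infty$, nor the boundary case $r=\Gamma>1$. Server-specific costs, setup delays and non-proportional service times, all allowed in [3], are outside our model.

## A Characterization of the prices

Let $R_\theta(y)=\sum_{n\ge0}\theta^{n+1}\mathbb P(\Sigma_n<y)$ and $R=R_1$. These functions vanish for $y\le0$, and

$$F(u;\theta,s)=\mathbb E\big[R_\theta(sD)-R_\theta(s(D-u)^+)\big],\qquad K(\theta,s)=\mathbb E R_\theta(sD).$$

The increments of $\Sigma_n$ have mean $m$ and a density that is positive near $0$. Hence, for $\theta>0$, the function $R_\theta$ is strictly increasing on $[0,\infty)$, with $R_\theta(0+)=\theta$.

We use three standard facts of renewal theory [2, Ch. V]. Wald's identity and subadditivity give

$$R(y)\ge y/m,\qquad R(y+h)-R(y)\le R(h)\qquad(y\in\mathbb R,\ h\ge0).\tag{A.1}$$

Blackwell's theorem states that $R(y+1)-R(y)\to1/m$. Summing over unit intervals, we find for each $\delta>0$ a constant $C$ such that

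$$|R(y+h)-R(y)-h/m|\le\delta h/m+C\qquad(y,h\ge0).\tag{A.2}$$

Finally, $1-\rho^{n+1}\le(n+1)/T$, and $\sum_n(n+1)\mathbb P(\Sigma_n<y)=\sum_{p,q\ge0}\mathbb P(\Sigma_{p+q}<y)\le R(y)^2$. Therefore

$$R(y)-R(y)^2/T\le R_\rho(y)\le\min\{R(y),T\}.\tag{A.3}$$

*Proof (Proposition 1).* By the Pollaczek–Khintchine formula, $s_iW_i$ is distributed as $\Sigma_N$, with $N$ independent and $\mathbb P(N=n)=(1-\rho_i)\rho_i^n$. Also $c(u+w)-c(w)=\mathbb P(D-u\le w<D)$. Substitution in (P) gives $f_i=F(\cdot;\rho_i,s_i)$, and monotone convergence gives the ceiling.

For (i), $K(\cdot,s)$ is a power series with coefficients in $[0,1]$ and first term $\theta$. Claim (ii) follows from (A.1) and (A.2). Claim (iii) follows from the strict monotonicity of $R_\theta$, with dominated convergence as $s\to0$ and monotone convergence as $s\to\infty$. $\square$

**Lemma A.1 (Balanced prices).** *For each $\delta\in(0,1)$ there are constants $C$ and $a_0$ such that the balanced split satisfies the following, for $0<a\le a_0$, all large $T$ and all $i,u,x$:*

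$$f_i(u)\le(1+\delta)\frac{s_1}mG(u)+C,\tag{A.4}$$

$$f_1(u)\ge(1-\delta)\frac{s_1}m\big[G(u)-u\,g(\sqrt T)\big]-C,\tag{A.5}$$

$$(1-\delta)\frac{s_k}mG(aT)\le\kappa_k\le(1+\delta)\frac{s_k}mG(T/a)+C,\tag{A.6}$$

$$f_i(u+x/s_i)-f_i(u)\le R(x)\,g(u).\tag{A.7}$$

*Proof.* For (A.4), use $f_i\le F(\cdot;1,s_i)$ and apply (A.2) with $h=s_i\min(D,u)$.

For (A.5), restrict the expectation defining $F$ to $\{D\le\sqrt T\}$. On this event, by (A.3), the increment of $R_\rho$ is at least that of $R$ minus $R(s_1\sqrt T)^2/T$, and the last quantity is bounded. Now apply (A.2) and $\mathbb E[\min(D,u);D\le\sqrt T]\ge G(u)-ug(\sqrt T)$.

For (A.6), choose $a_0\le s_k/m$ such that $R(s_ka_0T)\le\delta T$ for large $T$. By (A.1) and (A.3), $R_\rho(y)\ge(1-\delta)y/m$ for $0\le y\le s_ka_0T$. Taking $y=s_k\min(D,aT)$ gives the lower bound. The upper bound follows from

$$R_\rho(s_kD)\le\min\Big\{(1+\delta)\frac{s_kD}m+C,\ T\Big\}\le(1+\delta)\frac{s_k}m\min\Big(D,\frac{mT}{s_k}\Big)+C.$$

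The left side of (A.7) is at most $\mathbb E[R(s_i(D-u))-R(s_i(D-u)-x)]$. The integrand vanishes if $D\le u$, and is otherwise at most $R(x)$ by (A.1). $\square$

## B Drift estimates

For a Lipschitz function $\phi$ of the state, let

$$\mathcal L\phi(u)=\dot\phi(u)+\lambda\,\mathbb E\big[\phi(u+(X/s_\pi)e_\pi)-\phi(u)\big],\qquad\pi=\pi(u,X).$$

Here $e_i$ is the $i$th unit vector, and $\dot\phi$ is the rate of change of $\phi$ between arrivals, defined at almost every time. The process

$$\mathcal M_t=\phi(U(t))-\phi(U(0))-\int_0^t\mathcal L\phi(U(v))\,dv$$

is the compensated sum of the jumps of $\phi(U)$. Since $\mathbb EX^2<\infty$, it is a martingale with $\mathbb E\mathcal M_t^2=O(t)$. Doob's inequality and the Borel–Cantelli lemma at dyadic times give $\sup_{v\le t}|\mathcal M_v|=o(t)$ almost surely. Consequently,

$$\phi\ge0\ \text{ and }\ \mathcal L\phi\le-1+Q\,\mathbf 1\{u_i=0\}\quad\Longrightarrow\quad\liminf_t I_i(t)/t\ge1/Q\ \text{ a.s.}\tag{B.1}$$

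*Proof (Proposition 2).* If a job of size $x$ is sent to $i$ while $u_i\ge\tau$, then

$$1-g(\tau)+xf_i(\tau)\le A_i(u_i,x)\le A_j(u_j,x)\le1+x\kappa_j.$$

Hence

$$x\,[f_i(\tau)-\kappa_j]\le g(\tau),\tag{B.2}$$

and (III.1) forces $x<s_i/(2\lambda)$. Take $\phi(u)=2u_i+B(1-e^{-2\lambda u_i})$ with $B=(2/s_i)e^{2\lambda\tau}$. For $u_i>0$,

$$\mathcal L\phi(u)\le-2+\frac{2\lambda}{s_i}\,\mathbb E[X;\pi=i]-\lambda Be^{-2\lambda u_i}\le-1.$$

Indeed, the middle term is at most $1$ if $u_i\ge\tau$, and it is offset by the last term if $u_i<\tau$. For $u_i=0$ we have $1+\mathcal L\phi\le1+2\lambda/s_i+\lambda B\le(5S/s_i)e^{2S\tau}$. The idleness bound now follows from (B.1).

The drift is negative throughout each busy period of server $i$. Considering the busy period in progress at time $t$, we get $2U_i(t)\le\phi(U(0))+2\sup_{v\le t}|\mathcal M_v|=o(t)$. $\square$

From now on, let $\alpha=s_k/(4S)$, and fix $b\ge1$ with $\mathbb E[X;X\notin[1/b,b]]\le\alpha$. A job is *typical* if its size lies in $[1/b,b]$.

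**Lemma B.1 (Stability criterion).** *Let $\eta_1,\dots,\eta_k:[0,\infty)\to[0,1]$ be nonincreasing, with $\eta_i(0)=1$ and $\eta_i(L)=0$ for some $L$. Let $0\le\beta\le\min(\alpha,1-\rho)$. Suppose that, whenever a typical job of size $x$ is sent to server $j$ at state $u$,*

$$\eta_j(u_j+x/s_j)\ge(1-\alpha)\max_i\eta_i(u_i)-\beta.\tag{B.3}$$

*Then the policy is stable.*

*Proof.* Let $V(u)=\sum_is_i\int_0^{u_i}(1-\eta_i(y))\,dy$ and $\eta^*=\max_i\eta_i(u_i)$. Since $\eta_i(0)=1$, we have $\dot V=-S+\sum_is_i\eta_i(u_i)$, even when some servers are idle. A job sent to $j$ raises $V$ by at most $x[1-\eta_j(u_j+x/s_j)]$. In particular, $\mathcal LV\le\lambda$ everywhere.

If $\max_iu_i\ge L$, one of the $\eta_i(u_i)$ vanishes, so $\sum_is_i\eta_i(u_i)\le(S-s_k)\eta^*$. With (B.3) and the choice of $b$, this gives

$$\mathcal LV\le-(1-\rho)S+(S-s_k)\eta^*-\lambda(1-2\alpha)\eta^*+\lambda\beta.$$

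The right side is affine in $\eta^*$. It is at most $-(1-\rho)^2S$ at $\eta^*=0$, and at most $-s_k+3S\alpha=-s_k/4$ at $\eta^*=1$.

Next, $\Psi(u)=1-e^{-2\lambda\max_iu_i}$ satisfies $\mathcal L\Psi\le-\lambda e^{-2\lambda\max_iu_i}$ for $u\ne0$. Hence $\phi=V+2e^{2\lambda L}\Psi$ satisfies $\mathcal L\phi\le-\delta$ at every $u\ne0$, for some $\delta>0$. By optional stopping, the mean emptying time from $u$ is at most $\phi(u)/\delta$. As $\phi$ grows linearly and $\mathbb EX<\infty$, the time between entrances into the empty state also has finite mean. $\square$

**Lemma B.2.** *Suppose that for each $L\ge0$ there is an $M(L)>L$ such that no typical job joins a backlog $\ge M(L)$ while some backlog is $\le L$. Then the policy is stable.*

*Proof.* Choose an integer $N$ with $1/N\le\min(\alpha,1-\rho)$. Set $L_0=0$ and $L_{n+1}=M(L_n)+b/s_k$. Let $n(y)=\min\{n:y\le L_n\}$, and let $\eta_i(y)=(1-n(y)/N)^+$ for all $i$. If $n=n(\min_iu_i)$, the server that receives a typical job has backlog at most $L_{n+1}$ afterwards. So (B.3) holds with $\beta=1/N$. $\square$

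## C Proofs for Section III

**Lemma C.1.** *Let $k=2$ and let $c$ be bounded. Fix $\rho$, $s_1$, $\theta\in(0,1)$ and $\bar\kappa<K(\theta,s_1)$. For all small enough $s_2$, every split with $\rho_1\ge\theta$ and $\kappa_2\le\bar\kappa$ has a transient improvement.*

*Proof.* Choose $\tau$ with $F(\tau;\theta,s_1)>\bar\kappa+g(\tau)$. By (B.2), whose derivation does not use (III.1), server 1 accepts no job of size $\ge1$ while $u_1\ge\tau$.

Suppose that at least $n=\lceil s_1(\tau+1)\rceil+1$ such jobs arrive within a unit time interval. One of them goes to server 2, for otherwise the $n$th would be accepted by server 1 at a backlog of at least $(n-1)/s_1-1\ge\tau$.

These jobs arrive at rate at least $\rho s_1\mathbb P(X\ge1)>0$. The event therefore has probability at least some $p>0$ that does not depend on $s_2$, and it occurs independently over disjoint intervals. Thus $\liminf_t Z(t)/t\ge p-s_2$, which is positive for small $s_2$. $\square$

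*Proof (Theorem 1).* (i) Given $L$, choose $M>L$ with $c(M)>\max_iA_i(L,b)$. If $u_i\le L$, $u_j\ge M$ and $x\le b$, then $A_i(u_i,x)<c(M)\le A_j(u_j,x)$. Lemma B.2 applies.

(ii) Take $s_1=1$ and $\theta=\rho$. By Proposition 1(iii), we can choose $\bar\kappa\in(\rho,K(\rho,1))$, and then $\kappa_2=K(\rho,s_2)\le\bar\kappa$ for small $s_2$. Lemma C.1 applies. $\square$

*Proof (Theorem 2).* (i) By Proposition 1, a common ceiling must lie in $(0,\kappa^\circ)$. On that interval, $\sum_is_i\theta_i(\kappa)/S$ increases continuously and strictly from $0$ to $\rho^\circ$. This gives existence and uniqueness.

Since $\theta_i(\kappa)\ge\kappa/(1+\kappa)$ and $\kappa^\circ>1$, we have $\rho^\circ>1/2$. If $\mathbb ED=\infty$, then $\kappa^\circ=\infty$ and the same bound gives $\rho^\circ=1$. If $r=1$, all the $\theta_i(\kappa)$ coincide and tend to $1$.

Now let all ceilings equal $\kappa$. By (AC), the policy maximizes

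$$B_i(u_i,x)=1+\kappa x-A_i(u_i,x)=g(u_i)+\int_0^x[\kappa-f_i(u_i+y/s_i)]\,dy.$$

For a typical job, $g(u_i)\le B_i(u_i,x)\le g(u_i)+b[\kappa-f_i(u_i)]$. The upper bound tends to $0$ as $u_i\to\infty$.

If $g(L)>0$, choose $M>L$ beyond which this upper bound is below $g(L)$ for every server. If $g(L)=0$, then $D\le L$, so $B_j(u_j,x)=0$ for $u_j\ge L$. In that case a server with $u_j\ge L+1$ can at best tie with one whose backlog is $\le L$, and it loses the tie. In both cases Lemma B.2 applies.

(ii) Here $K(1,s_k)<K(1,s_1)<\infty$. By monotone convergence, there are $\theta\in[1/2,1)$ and $\tau$ with

$$F(\tau;\theta,s_1)>K(1,s_k)+2k\,g(\tau).$$

Every split satisfies $\sum_is_i(1-\rho_i)=(1-\rho)S$. Hence $\rho_i\ge\theta$ for all $i$ once $(1-\rho)S\le(1-\theta)s_k$. As $\kappa_k\le K(1,s_k)$ and $\lambda\le ks_1$, condition (III.1) then holds with $i=1$ and $j=k$. So

$$\liminf_t I_1(t)/t\ge p:=\frac{s_1}{5S}e^{-2S\tau},\tag{C.1}$$

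where $p$ depends neither on the load nor on the split. By (WC), the policy is transient as soon as $(1-\rho)S<s_1p$ as well.

(iii) Fix $\theta\in(1/2,\rho)$. Since $\theta/(1-\theta)>1$, Proposition 1(iii) provides $s_1$ with $K(\theta,s_1)>1$. Choose $\bar\kappa\in(1,K(\theta,s_1))$. For small $s_2$, every split has $\kappa_2\le K(1,s_2)\le\bar\kappa$ and $\rho_1\ge\rho-s_2/s_1\ge\theta$. Lemma C.1 applies. $\square$

*Proof (Proposition 3).* A stable policy is regenerative, so the idle fractions $p_i=\lim_t I_i(t)/t$ exist. Taking (WC) along the emptying times gives $\sum_is_ip_i=(1-\rho)S$. A backlog $\le L$ is cleared if no job arrives for a time $L$, whence $\mathbb P(U_i(t)\le L)\le e^{SL}\,\mathbb P(U_i(t+L)=0)$. Since arrivals are Poisson,

$$J\ge c(L)\big[1-e^{SL}(1-\rho)S/s_k\big]\qquad\text{for every }L.$$

Thus $J\to1$ as $\rho\to1$, uniformly over stable policies.

For FPI, take $\rho$ so close to $1$ that (C.1) holds and all $\rho_i\ge1/2$. We have $A_1(0,x)\le A^*(x):=\int_0^xF(y/s_1;1,s_1)\,dy$, and

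$$\mathbb EA^*(X)=\int_0^\infty F(y/s_1;1,s_1)\,\mathbb P(X>y)\,dy=\sum_{n\ge0}\mathbb P(\Sigma_n<s_1D\le\Sigma_{n+1})=1.$$

So the event $\{A^*(X)\le1\}$ has positive probability.

Consider a job with $A^*(x)\le1$ that arrives while server 1 is idle and is sent to $j$. Then $c(u_j)+xf_j(u_j)\le A_j(u_j,x)\le1$. The term $n=0$ of $F$ gives $f_j\ge c/2$, so that $1-c(u_j)\ge x/(2+x)$. By (C.1) and Fatou's lemma,

$$J\le1-p\,\mathbb E\Big[\frac X{2+X};\,A^*(X)\le1\Big].$$

The subtracted term is positive and depends neither on the load nor on the split. Call it $2\delta$. $\square$

## D Proofs for Section IV

*Proof (Theorem 3).* Choose $\delta\in(0,1)$ such that

$$(1-\delta)(r+\varepsilon)>(1+\delta)r,\qquad(1+\delta)(r-\varepsilon)<(1-\delta)r,$$

and take $C$ and $a_0$ from Lemma A.1. Define

$$H=(1+\delta)\frac{s_1}m,\qquad C'=b+2R(b),\qquad\gamma=\frac{\alpha H}{C'},\qquad a=\min\Big\{a_0,\gamma,\frac1{4S},\frac12\Big\}.$$

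(i) Since $\mathbb ED=\infty$, we have $g>0$, and $G$ is an increasing bijection of $[0,\infty)$. We convert prices to a common backlog scale by

$$\ell(y)=G^{-1}\big((y-C-C')^+/H\big).$$

Let $\eta_i(u)=\exp\{-\gamma\ell(f_i(u))\}$ if this number exceeds $1/T$, and $\eta_i(u)=0$ otherwise. We check the hypotheses of Lemma B.1 with $\beta=1/T$, which is admissible for large $T$.

Each $\eta_i$ is nonincreasing, with $\eta_i(0)=1$. By (A.6), the assumption in (i) and the unboundedness of $G$, we have for large $T$

$$\kappa_i\ge\kappa_k\ge(1-\delta)(r+\varepsilon)\frac{s_k}mG(\gamma^{-1}\log T)>HG(\gamma^{-1}\log T)+C+C'.$$

Hence $\ell(f_i(u))>\gamma^{-1}\log T$ for large $u$, and $\eta_i$ eventually vanishes.

It remains to prove (B.3). Let a typical job of size $x$ be sent to $j$, and let $i$ minimize $f_i(u_i)$. Then $i$ also maximizes $\eta_i(u_i)$. Put

$$y=f_i(u_i),\qquad y'=f_j(u_j+x/s_j)\ge y,\qquad w=\min(u_i,u_j).$$

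From $A_j(u_j,x)\le A_i(u_i,x)$ and (A.7),

$$-g(u_j)+xf_j(u_j)\le x\,[y+R(b)g(u_i)].$$

Divide by $x\ge1/b$ and apply (A.7) to server $j$. This gives

$$y'-y\le C'g(w).\tag{D.1}$$

As $y\le\min\{f_i(u_i),f_j(u_j)\}$, inequality (A.4) gives $y\le HG(w)+C$. Thus $y'\le HG(w)+C+C'$, which means that $\ell(y')\le w$. The slope of $G$ on $[\ell(y),\ell(y')]$ is therefore at least $g(w)$, and by (D.1),

$$Hg(w)\,[\ell(y')-\ell(y)]\le H\,[G(\ell(y'))-G(\ell(y))]\le y'-y\le C'g(w).$$

Cancelling $g(w)>0$ yields $\gamma[\ell(y')-\ell(y)]\le\alpha$. Consequently,

$$\eta_j(u_j+x/s_j)\ge e^{-\gamma\ell(y')}-1/T\ge(1-\alpha)\,\eta_i(u_i)-1/T,$$

which is (B.3).

(ii) Let $\tau=a\log T$. The assumption gives $\sqrt T\,g(\sqrt T)\le G(T/a)\le rG(\tau)\le r\tau$. So $\tau g(\sqrt T)\le1$ for large $T$. By (A.5) and (A.6),

$$f_1(\tau)-\kappa_k\ge\frac{s_k}m\big[(1-\delta)r-(1+\delta)(r-\varepsilon)\big]G(\tau)-2C-\frac{s_1}m.$$

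For large $T$ the right side exceeds $2k\ge2\lambda g(\tau)/s_1$, so (III.1) holds. Since $e^{-2S\tau}\ge T^{-1/2}$, Proposition 2 and (WC) give

$$\liminf_t\frac{Z(t)}t\ge\frac{s_1^2}{5S\sqrt T}-\frac ST,$$

which is positive for large $T$. $\square$

*Proof (Corollary 1).* If $\mathbb ED<\infty$, then $\Gamma=1$ and Theorem 2(ii) applies. Assume now that $\mathbb ED=\infty$.

If $\Gamma=\infty$, concavity gives $G(aT)/G(a^{-1}\log T)\ge a^2G(T)/G(\log T)\to\infty$, and Theorem 3(i) applies.

If $\Gamma<\infty$, we use the fact that $G$ is Lipschitz and unbounded. For every $q>0$,

$$G(qT)\sim\Gamma G(\log T+\log q)\sim\Gamma G(\log T)\sim G(T).$$

So $G$ is slowly varying, and both $G(aT)/G(a^{-1}\log T)$ and $G(a^{-1}T)/G(a\log T)$ tend to $\Gamma$. Apply Theorem 3 with $\varepsilon=|\Gamma-r|/2$. $\square$

*Proof of (IV.1).* Here $g(1/2)=0$ and $f_1(1/2)=\kappa_1>\kappa_2$. By (B.2), server 1 accepts no job while $u_1\ge1/2$, and by Proposition 2, $U_1(t)=o(t)$.

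Let $z=\lambda/2=1.275$. Define a function $\phi$ of $u_1$ by $\phi(0)=0$ and

$$\phi'(u)=\frac{z^2e^{(z-1)(1-2u)}-1}{z-1}\quad(u<1/2),\qquad\phi'(u)=1\quad(u\ge1/2).$$

Direct integration gives, for $0\le u<1/2$,

$$\lambda\,\mathbb E[\phi(u+X/2)-\phi(u)]=\lambda\int_0^\infty\phi'(u+y)\,e^{-2y}\,dy=\phi'(u)-1.$$

Since $\phi$ is increasing, sending a job elsewhere can only lower its drift. Hence $\mathcal L\phi\le-1+\phi'(0)\mathbf 1\{u_1=0\}$, where $\phi'(0)<4.15$. By (B.1) and (WC),

$$\liminf_t U_2(t)/t=\liminf_t Z(t)/t\ge2/4.15-0.45>0.03.\qquad\square$$
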